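# The Lovász ϑ function, stable sets and the limits of convex quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

On some graphs the Lovász $\vartheta$ function is approximated well by a one-class SVM, which is a convex quadratic program. We ask whether a small linear or convex quadratic program can stand in for $\vartheta$ on all induced subgraphs of a given graph. The feasible region may depend arbitrarily on the graph, while the subgraph enters only through the objective. We show that this is impossible in general. For an explicit family of $n$-vertex graphs, every such program of polynomial size that upper bounds the stability number exceeds $\vartheta$ by a factor $n^{1/4-o(1)}$ on some induced subgraph. For the stability number itself we determine the optimal exponent in this model. There are graphs on which ratio $n^{1/2-\epsilon}$ requires size $\exp(n^{\Omega(\epsilon)})$, whereas ratio $O(\sqrt n)$ is always attainable with linear size. Both lower bounds cover linear programs, second-order cone programs, and SVMs or multiple kernel learning with fixed entrywise nonnegative kernels.

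## 1 Introduction

The Lovász $\vartheta$ function [18] is an upper bound on the stability number $\alpha$ that can be computed by semidefinite programming (SDP). Building on Luz and Schrijver [19], Jethava, Martinsson, Bhattacharyya and Dubhashi [16] expressed it as a kernel learning problem for the one-class SVM. They showed that a simple fixed kernel loses only a constant factor on dense random graphs, and they proposed SVMs and multiple kernel learning (MKL) as scalable substitutes for the SDP. This raises the question of how much of $\vartheta$ convex quadratic programming can capture.

We study the question in a generous model. A graph $G$ is given in advance, and unlimited time may be spent on designing a program for it. The program must then bound the stability number of any induced subgraph $G[S]$. For linear programs (LPs) this is the *non-uniform* model of extended formulations. One SDP of polynomial size, the theta body of $G$, returns $\vartheta(G[S])$ for every $S$.

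Little is known about approximation in this model. Bazzi, Fiorini, Pokutta and Svensson [1] proved that LPs of size $n^{o(\log n/\log\log n)}$ cannot approximate $\alpha$ within a constant factor. Using an argument of Feige and Jozeph [10], they also observed that linear size gives ratio $O(\sqrt n)$. The lifting theorem of [17] raises constant-ratio bounds of this kind to weakly exponential size, and [12] gives a nearly exponential bound for exact formulations. The polynomial ratios of [3, 4] concern a different model, in which the graph itself is encoded in the objective. Lower bounds for approximating other spectrahedra by polyhedra or by small semidefinite blocks appear in [3, 8, 21]. To our knowledge, no polynomial lower bound on the ratio was known in the non-uniform model, either for $\vartheta$ or for $\alpha$.

### 1.1 Contributions

**1.** We describe a class of *surrogates* containing LP and second-order cone relaxations, as well as SVM and MKL bounds with nonnegative kernels. We give one criterion that yields lower bounds for the whole class. See Sections 2 and 3.

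**2.** We separate $\vartheta$ from these programs by a polynomial factor. For the symplectic graphs over $\mathbb F_3$, every LP or second-order cone relaxation $P$ of size $s$ with $\mathrm{STAB}(G)\subseteq P\subseteq\rho\,\mathrm{TH}(G)$ has
$$\rho\ \ge\ n^{1/4}\exp\big(-O(\sqrt{\log (sn)})\big).$$
Ratio $n^{1/4-\epsilon}$ therefore requires size $n^{\Omega(\log n)}$, which is the correct order of growth for these graphs. See Section 4.

**3.** We close the gap in the exponent between the two bounds of [1]. For every $\epsilon\in(0,1/2)$ there are infinitely many graphs on which approximating $\alpha$ within $n^{1/2-\epsilon}$ requires size $\exp(n^{\Omega(\epsilon)})$. Size $\exp(n^{O(\epsilon)})$ suffices for every graph. See Section 5.

**Notation** Graphs have vertex set $V$ with $|V|=n$. For $S\subseteq V$, $\mathbf 1_S$ is the indicator vector and $x(S)=\sum_{i\in S}x_i$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the indicators of stable sets. The theta body $\mathrm{TH}(G)\subseteq\mathbb R^V_+$ contains it and satisfies $\max_{x\in \mathrm{TH}(G)}x(S)=\vartheta(G[S])$ [15]. Let $\mathcal K(G)$ be the set of positive semidefinite matrices with unit diagonal that vanish on non-edges, and put
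$$\omega(K)=\max_{x\ge0}\ 2x(V)-x^\top Kx .$$
Then $\vartheta(G)=\min_{K\in\mathcal K(G)}\omega(K)$ [16, 19]. An *LS labelling* is a kernel in $\mathcal K(G)$ that equals the identity plus a positive multiple of the adjacency matrix. We write $\mathbf S^\kappa_+$ for the cone of positive semidefinite matrices of order $\kappa$, and $J$ for the all-ones matrix. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Convex surrogates for the ϑ function

**Definition 2.1.** *A surrogate for $G$ is a function*
$$\Phi(S)=\Big(\sup_{x\in P}x(S)\Big)^k,\qquad S\subseteq V,$$
*where $P\subseteq\mathbb R_+^V$ is convex, $k\in\{1,2\}$, and $\Phi(S)\ge\alpha(G[S])$ for all $S$. It has size $s$ and block order $\kappa$ if $P$ is an affine image of an affine slice of $\prod_j\mathbf S_+^{\kappa_j}$, with $\sum_j\kappa_j\le s$ and all $\kappa_j\le\kappa$. Its cost is $\kappa\ln(sn)$.*

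Linear programs have $\kappa=1$. A convex quadratic or second-order cone constraint of dimension $m$ can be written with $O(m)$ blocks of order $2$. All these programs therefore have cost $O(\log(sn))$. No restriction is placed on their coefficients or on the time needed to find them.

Every relaxation $P\supseteq\mathrm{STAB}(G)$ in $\mathbb R^V_+$ gives a surrogate with $k=1$. If $P\subseteq\rho\,\mathrm{TH}(G)$, then $\Phi(S)\le\rho\,\vartheta(G[S])$ for all $S$. Lower bounds for surrogates thus apply to every relaxation that approximates the weighted $\vartheta$ function.

The case $k=2$ covers kernel methods. Let $K^{(1)},\dots,K^{(M)}\in\mathcal K(G)$ be entrywise nonnegative, as LS labellings are. Run MKL on the subgraph $G[S]$, with $\delta$ ranging over the probability simplex. The minimax theorem and a rescaling of $x$ give
$$\min_\delta\ \omega\Big(\sum_m\delta_mK^{(m)}[S]\Big)=\Big(\max\{x(S):x\ge0,\ x^\top K^{(m)}x\le1\ \text{for all }m\}\Big)^2 .$$
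The condition that $x$ be supported on $S$ has been dropped on the right. This is allowed because setting coordinates to zero cannot increase $x^\top K^{(m)}x$. The left side is at least $\vartheta(G[S])$, so it is a surrogate of size $O(nM)$ and block order $2$.

The following upper bound is a direct extension of the argument in [1, 10], which is the case $p=1$.

**Proposition 2.1.** *For every graph and every integer $p\ge1$ there is an LP surrogate of size $O((n+1)^p)$ with $\Phi(S)\le(2\sqrt{n/p}+1)\,\alpha(G[S])$ for all $S$.*

*Proof.* Remove stable sets of size at least $\sqrt{np}$ until none is left. At most $\sqrt{n/p}$ sets are removed. Let $R$ be the set of remaining vertices, and take
$$P=[0,1]^{V\setminus R}\times\big\lceil\sqrt{n/p}\,\big\rceil\,\mathrm{conv}\{\mathbf 1_T:T\subseteq R\text{ stable},\ |T|\le p\}.$$
Every stable subset of $R$ splits into $\lceil\sqrt{n/p}\,\rceil$ possibly empty sets of size at most $p$. Hence $P\supseteq\mathrm{STAB}(G)$. Each removed set and each $T$ meets $S$ in at most $\alpha(G[S])$ vertices, which gives the bound. $\square$

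## 3 Hard pairs: a criterion for lower bounds

We use a random stable set and a random query whose expected overlap cannot be lowered much by conditioning on each of them separately.

**Definition 3.1.** *Let $I$ and $S$ be independent random subsets of $V$, where $I$ is always a stable set of size $N$. Put*
$$W=|I\cap S|,\qquad \mu=\mathbb EW>0,\qquad \Psi=N(W/\mu-1).$$
*The pair is $(t,\Delta)$-hard if $\operatorname{Var}W\ge\mu/2$, $|\Psi|\le n$, and*
$$\mathbb E[\Psi\mid\mathcal A\cap\mathcal B]\ge-\Delta \tag{1}$$
*whenever $\mathcal A$ is an event determined by $I$, $\mathcal B$ is an event determined by $S$, and both have probability at least $e^{-t}$.*

The inequality is one-sided for a reason. Conditioning both sets to contain the same vertex can make $\Psi$ very large.

**Theorem 3.1.** *Let $n\ge12$ and $\Delta\ge1$, and suppose $G$ has a $(t,\Delta)$-hard pair. For every surrogate of cost at most $t/9$, some value of $S$ satisfies*
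$$\Phi(S)\ \ge\ \frac{N}{(16\Delta\ln n)^2}.$$

*Proof.* We combine the factorization of slack matrices [14, 23] with hyperplane separation as in [20].

*Step 1: $P$ contains a large point over each $I$.* Put $\lambda=N^{1/k-1}/(2\ln n)$. We claim that for each $I$ there is $x_I\in P$ with $x_I\ge\lambda\mathbf 1_I$.

Otherwise, separation gives a nonzero $v\ge0$ supported on $I$ with $\sup_{x\in P}v^\top x\le\lambda\|v\|_1$. List its entries as $v_1\ge\dots\ge v_N$. Since $\sum_{j\le N}1/j<2\ln n$, some $j$ has $v_j>\|v\|_1/(2j\ln n)$. The first $j$ vertices form a stable set, so
$$\sup_{x\in P}v^\top x\ \ge\ v_j\,j^{1/k}\ >\ \lambda\|v\|_1,$$
a contradiction.

*Step 2: factorization.* Let $\tau=\lambda^{-1}\max_S\Phi(S)^{1/k}$, where $S$ ranges over its possible values. We may assume $\tau<\infty$. Put $M(I,S)=\tau-|I\cap S|$. Then
$$\lambda M(I,S)=\big(\lambda\tau-x_I(S)\big)+\sum_{i\in V}\big(x_I-\lambda\mathbf 1_I\big)_i\,\mathbf 1_S(i). \tag{2}$$
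All terms on the right are nonnegative, so $0\le M\le\tau$.

Replace the cone in Definition 2.1 by its smallest face containing the slice. This face is again a product of semidefinite cones of no larger orders, and the slice meets its relative interior. By conic duality, the first term of (2) is the inner product of a lift of $x_I$ with a cone element depending on $S$, plus a nonnegative constant depending on $S$. Consequently
$$M(I,S)=\sum_j\operatorname{tr}\big(A_j(I)B_j(S)\big),$$
with positive semidefinite blocks of order at most $\kappa$ and total order $s'\le s+n+1$.

*Step 3: reduction to scalar factors.* We normalize each block by a volume argument, as in [5]. Compress block $j$ to the span of the ranges of the matrices $A_j(I)$. Choose a matrix of maximum determinant in their convex hull, and make it the identity by a congruence, applying the inverse congruence to $B_j$. First-order optimality shows that $\operatorname{tr}A_j(I)$ is at most the order of the block. The identity is a convex combination of the $A_j(I)$, so $\operatorname{tr}B_j(S)\le\tau$.

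Round every unit eigenvector of $A_j(I)$ to a fixed $\eta$-net of the sphere, where $\eta=1/(2s'n)$. The net has at most $(3/\eta)^\kappa$ points. The resulting matrix $\widetilde M$ satisfies
$$|M-\widetilde M|\le2\eta s'\tau=\tau/n .$$
It is a sum of $R\le s'(6s'n)^\kappa$ terms $a(I)b(S)$ with $a,b\ge0$, one for each block and net point. Since $\widetilde M\le2\tau$, each term has $\max a\cdot\max b\le2\tau$.

*Step 4: testing against $\Psi$.* For arbitrary events $\mathcal A$ and $\mathcal B$ determined by $I$ and $S$ respectively, (1) and $|\Psi|\le n$ imply
$$\mathbb E[\Psi\mathbf 1_{\mathcal A\cap\mathcal B}]\ge-\Delta\Pr(\mathcal A\cap\mathcal B)-ne^{-t}.$$
Integrate this over the level sets of $a$ and $b$, and sum over the $R$ terms. We obtain
$$\mathbb E[\Psi\widetilde M]\ge-2\Delta\tau-2\tau Rne^{-t}.$$
Now $2Rn\le(s'n)^{3\kappa}\le(sn)^{9\kappa}\le e^t$. The rounding error contributes at most $\tau$, so $\mathbb E[\Psi M]\ge-4\Delta\tau$. On the other hand, $\mathbb E\Psi=0$ gives
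$$\mathbb E[\Psi M]=-N\operatorname{Var}(W)/\mu\le-N/2 .$$
Hence $\tau\ge N/(8\Delta)$, and $\max_S\Phi(S)=(\lambda\tau)^k\ge N/(16\Delta\ln n)^k$. $\square$

## 4 Symplectic graphs: graphs where ϑ has no small quadratic surrogate

Let $d\ge2$ be even and put $Q=3^d$. The graph $G_d$ has the $n=Q^2$ vertices $(u,y)\in\mathbb F_3^d\times\mathbb F_3^d$. Two vertices $(u,y)$ and $(u',y')$ are adjacent when $u^\top y'\ne u'^\top y$.

Fix an invertible antisymmetric matrix $B$ over $\mathbb F_3$. For symmetric matrices $A,A'$, define
$$I_A=\{(u,Au):u\ne0\},\qquad S_{A'}=\{(u,(A'+B)u):u\ne0\}.$$
Each $I_A$ is stable. We write $\zeta=e^{2\pi i/3}$.

**Fact 4.1.** *For every symmetric $A'$, $\vartheta(G_d[S_{A'}])\le\sqrt Q$.*

*Proof.* The vertices indexed by $u$ and $u'$ are adjacent exactly when $u^\top Bu'\ne0$. Let $Z_{uu'}=\operatorname{Re}\zeta^{u^\top Bu'}$. This symmetric matrix is a submatrix of the real part of $\sqrt Q$ times a unitary matrix, so $\|Z\|\le\sqrt Q$. It equals $1$ on the diagonal and on non-edges, and $-1/2$ on edges. Therefore
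$$K=\mathrm{Id}+(J-Z)/\sqrt Q$$
is an LS labelling of the subgraph, and $K\succeq J/\sqrt Q$. It follows that $\omega(K)\le\max_a(2a-a^2/\sqrt Q)=\sqrt Q$. $\square$

**Theorem 4.1.** *For every surrogate for $G_d$ of size $s$ and block order $\kappa$, there is a nonempty set $S$ with*
$$\frac{\Phi(S)}{\vartheta(G_d[S])}\ \ge\ n^{1/4}\exp\Big(-C\sqrt{\kappa\ln(sn)}\Big).$$

*Proof.* Take $I=I_A$ and $S=S_{A'}$, with $A,A'$ independent uniform symmetric matrices. We show that this pair is $(t,e^{C\sqrt t})$-hard for every $t\ge\ln n$. Applying Theorem 3.1 with $t=9\kappa\ln(sn)$ then gives $\Phi(S)\ge Qe^{-C\sqrt t}$ for some $S=S_{A'}$, and Fact 4.1 finishes the proof.

Here $N=Q-1$, and $W$ counts the nonzero solutions of $(A-A'-B)u=0$. For $u\ne0$ the vector $(A-A')u$ is uniform, so $\mu=N/Q<1$. Solutions come in pairs $\pm u$. Thus $W^2\ge2W$ and $\operatorname{Var}W\ge2\mu-\mu^2\ge\mu$. Moreover,
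$$\Psi=QW-N=\sum_{u\ne0}\sum_{v\ne0}\zeta^{v^\top(A-A'-B)u}, \tag{3}$$
and $|\Psi|\le n$. It remains to prove (1).

*Partitioning the events.* Let $\mathcal A$ be a set of symmetric matrices of density at least $e^{-t}$, and put $L=e^{\sqrt{2t}}$. We use the density-restoring partition familiar from lifting theorems [13]. A *$U$-coset* is a set $\{A:(A-A_0)U=0\}$ of symmetric matrices, where $U$ is a subspace. After translation it is the space of symmetric forms on $\mathbb F_3^d/U$.

Suppose the part of $\mathcal A$ not yet used has density $\beta\ge e^{-2t}$. Choose a $U$-coset in which this part has relative density at least $\beta L^{\dim U}$, with $\dim U$ as large as possible. The choice $U=0$ is always available. Remove the intersection with this coset as a *piece*. It has three properties:

- Its relative density in the coset is at least $e^{-2t}$.
- We have $\dim U\le\sqrt{2t}$, because $\beta L^{\dim U}\le1$.
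- For $u\notin U$, each value of $Au$ is at most $L$ times as likely in the piece as in the coset, by maximality.

Repeat until the unused part has density below $e^{-2t}$. That part is at most a $1/n$ fraction of $\mathcal A$.

For a piece, let $f(u,v)$ be the average of $\zeta^{u^\top Av}$ over it. The modulus $|f(u,v)|$ depends only on $u$ and $v$ modulo $U$. Apply Lemma 4.1 below on the quotient space, with parameter $2t$. This gives
$$\sum_{u,v\notin U}|f(u,v)|^2\le|U|^2e^{C\sqrt t}\le e^{C\sqrt t}. \tag{4}$$
Partition $\mathcal B$ in the same way. The two unused parts together contribute at least $-2$ to the left side of (1). It is therefore enough to prove (1) for a pair of pieces.

*A pair of pieces.* Let the pieces have subspaces $U,U'$ and averages $f,g$. Put $U_0=U+U'$, so that $|U_0|\le e^{C\sqrt t}$.

In (3), the sum over $v\ne0$ for a fixed $u$ equals either $Q-1$ or $-1$. The same holds for the sum over $u\ne0$ for a fixed $v$. Separate the rows and columns indexed by $U_0\setminus\{0\}$, and correct for the entries counted twice. This gives the pointwise bound
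$$\Psi\ \ge\ -2|U_0|-|U_0|^2+\sum_{u,v\notin U_0}\zeta^{v^\top(A-A'-B)u}.$$
The last sum is real. Its expectation over the two pieces is
$$\sum_{u,v\notin U_0}f(u,v)\overline{g(u,v)}\,\zeta^{-v^\top Bu}.$$
By (4) and the Cauchy–Schwarz inequality, this has modulus at most $e^{C\sqrt t}$. This proves (1). $\square$

**Discussion:** Every surrogate of cost $o(\log^2n)$ loses a factor $n^{1/4-o(1)}$ on $G_d$. This includes MKL with any fixed dictionary of $n^{o(\log n)}$ nonnegative kernels from $\mathcal K(G_d)$. It also includes SDPs of polynomial size whose blocks have order $o(\log n)$. The threshold $\log^2n$ is sharp for these graphs. Their maximal stable sets are subspaces of dimension $d$, so $\mathrm{STAB}(G_d)$ has an exact LP formulation of size $O(n^d)$.

By the proof of Fact 4.1, a suitable LS labelling of each hard subgraph does give the bound $\sqrt Q$. That kernel is positive semidefinite on the subgraph only, and it is justified by an eigenvalue estimate specific to the subgraph. The theorem shows that this spectral step cannot be built into a small quadratic program in advance.

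It remains to prove the Fourier estimate used in (4). It is a level-one inequality for "global" sets, in the spirit of the inequalities for spaces of linear maps in [6, 7]. We give a direct proof for symmetric matrices.

**Lemma 4.1.** *Let $d\ge0$, $t\ge1$ and $L=e^{\sqrt t}$. Let $\mathcal A$ be a set of symmetric $d\times d$ matrices over $\mathbb F_3$ of density at least $e^{-t}$. Suppose that*
$$\Pr_{A\in\mathcal A}(Au=y)\le L\,3^{-d}\qquad\text{for all }u\ne0\text{ and all }y.$$
*Then $f(u,v)=\mathbb E_{A\in\mathcal A}\,\zeta^{u^\top Av}$ satisfies*
$$\sigma^2:=\sum_{u,v\ne0}|f(u,v)|^2\le e^{C\sqrt t}.$$

*Proof.* Write $uv$ for the symmetric matrix $(uv^\top+vu^\top)/2$. For nonzero $u,v$ its image is $\operatorname{span}(u,v)$. The functions $\chi_R(A)=\zeta^{\operatorname{tr}(AR)}$, with $R$ symmetric, form an orthonormal basis for the uniform measure. Define
$$X_v=\sum_{u\ne0}\overline{f(u,v)}\,\chi_{uv},\qquad X=\sum_{v\ne0}X_v .$$
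Fourier inversion gives $X_v(A)=3^d\Pr_{A'\in\mathcal A}(A'v=Av)-1$, so $|X_v|\le L$. The average of $X$ over $\mathcal A$ is $\sigma^2$. By Hölder's inequality, for every integer $\ell\ge1$,
$$\sigma^2\le e^{t/(2\ell)}\|X\|_{2\ell}. \tag{5}$$

Let $\Pi$ project onto the span of the $\chi_R$ with $\operatorname{rank}R\le2\ell$, and regard $X$ as a multiplication operator. Each multiplication by $X$ raises the rank by at most two. Therefore $X^\ell=(\Pi X\Pi)^\ell\,1$, and $\|X\|_{2\ell}\le\|\Pi X\Pi\|$. Put $D=9^\ell$, which bounds $|\operatorname{im}R|$ for all such $R$. We will prove
$$\|\Pi X\Pi\|\le D(2L+8\sigma). \tag{6}$$
With $\ell=\lceil\sqrt t\,\rceil$, inequalities (5) and (6) give $\sigma^2\le e^{C\sqrt t}(L+\sigma)$, which implies the lemma.

The operator $\Pi X\Pi$ is a sum of *steps* from $R$ to $R'=R+uv$, each with weight $\overline{f(u,v)}$. For a step, put $Y=\operatorname{im}R\cap\operatorname{im}R'$. We split the operator according to the identity
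$$1=\mathbf 1[v\in Y]+\mathbf 1[u\in Y]-\mathbf 1[u,v\in Y]+\mathbf 1[u,v\notin Y]. \tag{7}$$

*The first two terms.* Let $\Pi_v\preceq\Pi$ project onto those $\chi_R$ with $v\in\operatorname{im}R$. The first term of (7) gives the operator $\sum_{v\ne0}\Pi_vX_v\Pi_v$. Since $\sum_v\Pi_v\preceq D\cdot\mathrm{Id}$, any unit vectors $g,h$ satisfy
$$\sum_v|\langle g,\Pi_vX_v\Pi_vh\rangle|\le L\sum_v\|\Pi_vg\|\,\|\Pi_vh\|\le LD .$$
The second term obeys the same bound, because $f$ is symmetric.

*Classifying the other steps.* The last two terms of (7) involve disjoint sets of steps. We claim that each of these steps has one of the following types:

(a) $u,v\in\operatorname{im}R$;

(b) $u,v\in\operatorname{im}R'$;

(c) $R=R_0+P_1$ and $R'=R_0+P_2$, where $P_1,P_2$ are symmetric of rank one with distinct images, $\operatorname{im}P_1\subseteq\operatorname{im}R$ and $\operatorname{im}P_2\subseteq\operatorname{im}R'$.

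Steps with $u,v\in Y$ have type (a). Suppose $u,v\notin Y$. Pass to the quotient by $Y$, denoted by bars. The spaces $E=\operatorname{im}R/Y$ and $E'=\operatorname{im}R'/Y$ intersect trivially, and they contain the images of $\bar R$ and $\bar R'$ respectively. From $\bar R'-\bar R=\bar u\bar v$ we get
$$\operatorname{span}(\bar u,\bar v)=\operatorname{im}\bar R\oplus\operatorname{im}\bar R'.$$
If $\bar R'=0$ we have type (a), and if $\bar R=0$ we have type (b).

Otherwise both matrices have rank one. The inclusion $\operatorname{im}R'\subseteq\operatorname{im}R+\operatorname{span}(u,v)$ gives $E'\subseteq E+\operatorname{im}\bar R'$, and hence $E'=\operatorname{im}\bar R'$. Similarly $E=\operatorname{im}\bar R$. Thus $Y$ has codimension one in both $\operatorname{im}R$ and $\operatorname{im}R'$. Completing squares, we can write
$$R=R_0+P_1,\qquad R'=R_0'+P_2 .$$
Here $R_0,R_0'$ have images in $Y$, and $P_1,P_2$ have rank one, with images complementing $Y$ in $\operatorname{im}R$ and $\operatorname{im}R'$. The three summands of $uv=(R_0'-R_0)+P_2-P_1$ have independent images. Since $uv$ has rank at most two, $R_0'=R_0$. This is type (c).

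*Bounding the three types.* Let $g,h$ be unit vectors in the range of $\Pi$, identified with their coefficients. We bound the sum of $|f(u,v)|\,|h(R)|\,|g(R')|$ over the steps of each type.

For type (b), each $R'$ admits at most $D^2$ pairs $(u,v)$. By Cauchy–Schwarz the sum is at most
$$\Big(D^2\sum_{R'}|g(R')|^2\Big)^{1/2}\Big(\sum_{R,u,v}|f(u,v)|^2|h(R)|^2\Big)^{1/2}=D\sigma .$$
Type (a) is symmetric to type (b).

For type (c), define a matrix indexed by the symmetric rank-one matrices. Put $m(P_1,P_2)=\sum_{uv=P_2-P_1}|f(u,v)|$ when the images are distinct, and $m(P_1,P_2)=0$ otherwise. Each entry has at most four summands. Each $(u,v)$ occurs in at most eight entries, because $\operatorname{im}P_1$ must lie in the plane $\operatorname{span}(u,v)$. The Frobenius norm of $m$ is therefore at most $6\sigma$.

Let $h_{R_0}(P_1)=|h(R_0+P_1)|$ if $\operatorname{im}P_1\subseteq\operatorname{im}(R_0+P_1)$, and $0$ otherwise. Define $g_{R_0}$ in the same way. At most $D$ symmetric rank-one matrices have image in a given $\operatorname{im}R$. Hence $\sum_{R_0}\|h_{R_0}\|^2\le D$, and likewise for $g$. The sum over type (c) is at most
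$$6\sigma\sum_{R_0}\|h_{R_0}\|\,\|g_{R_0}\|\le6D\sigma .$$
Adding all the contributions proves (6). $\square$

## 5 Approximating the stability number

**Problem definition** Given $G$, find a small surrogate that minimizes $\max_{S\ne\emptyset}\Phi(S)/\alpha(G[S])$.

We show that the square root in Proposition 2.1 is necessary, even at weakly exponential size. The graphs are conflict graphs [9] of random constraint systems with linear-code predicates. Such systems are a standard source of lower bounds for hierarchies [22].

**Theorem 5.1.** *Fix $\epsilon\in(0,1/2)$. For infinitely many $n$ there is a graph $G$ on $n$ vertices with the following property. For every surrogate with $\kappa\ln(sn)\le n^{\epsilon/9}$, there is a nonempty set $S$ such that*
$$\Phi(S)\ \ge\ n^{1/2-\epsilon}\,\alpha(G[S]).$$

*Proof.* Let $b=\lceil7/(2\epsilon)\rceil$, so that $7\le b\le4/\epsilon$. For a sufficiently large prime $q$, put
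$$r=b^2,\qquad N=q^r,\qquad Q=q^{r-b},\qquad T=q^b,\qquad m=q^{4b}.$$
Take $rm$ variables with values in $\mathbb F_q$, divided into $r$ groups of size $m$. Each index $j\in[N]$ will have a *scope* consisting of one variable from each group. For an assignment $z$, let $z|_j\in\mathbb F_q^r$ be its restriction to that scope.

*Choosing the scopes.* We require that every nonempty set of at most $T$ indices contain one whose scope shares at most $b$ variables with the union of the others.

Choose the scopes independently and uniformly. If a set of $p\le T$ indices fails the requirement, then at least $bp/2$ of its $rp$ choices repeat an earlier choice within the set. This has probability at most $2^{rp}(T/m)^{bp/2}$. A union bound gives total failure probability at most
$$\sum_{p\ge1}N^p\,2^{rp}q^{-3rp/2}=\sum_{p\ge1}(2/\sqrt q)^{rp}<1 .$$
Fix scopes that meet the requirement.

Let $H$ be an $(r-b)\times r$ Vandermonde matrix with distinct nodes in $\mathbb F_q$. Every nonzero combination of its rows has at least $b+1$ nonzero entries. Define
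$$c_j(z)=H\,z|_j\in\mathbb F_q^{r-b}.$$
Consider a nontrivial linear combination of the coordinates of at most $T$ of the $c_j$. Among the indices that it uses, choose one sharing at most $b$ variables with the others. Some unshared variable of that scope has a nonzero coefficient, so the combination is a nonzero linear form. Thus, for uniform $z$, the $c_j(z)$ are uniform and $T$-wise independent.

*The graph.* The vertices are the pairs $(j,y)$ with $y\in\mathbb F_q^r$, so $n=q^{2r}$. Regard $y$ as an assignment to scope $j$. Two vertices are adjacent when they give different values to a common variable. For each $z$, the set
$$I_z=\{(j,z|_j):j\in[N]\}$$
is stable, and every stable set is contained in some $I_z$.

Put $h=q^{4b+1}$, and choose $\beta_j\in\mathbb F_q^{r-b}$ independently and uniformly. For fixed $z$, the number of $j$ with $c_j(z)=\beta_j$ is binomial with mean $q^b\le h/6$. By the Chernoff bound, it is at least $h$ with probability at most $2^{-h}$. There are only $q^{rm}<2^h$ assignments. We can therefore fix the $\beta_j$ so that this number is below $h$ for every $z$. Define
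$$S_{z'}=\{(j,y):Hy=\beta_j+c_j(z')\}.$$
Then
$$|I_z\cap S_{z'}|=\#\{j:c_j(z-z')=\beta_j\},$$
and consequently $\alpha(G[S_{z'}])\le h$ for every $z'$.

*The pair is hard.* Take $I=I_z$ and $S=S_{z'}$, with $z,z'$ independent and uniform. Pairwise independence gives $\mu=N/Q$ and $\operatorname{Var}W=\mu(1-1/Q)\ge\mu/2$. Also $|\Psi|=|QW-N|\le n$.

Let $\mathcal A$ and $\mathcal B$ be events of probability at least $e^{-T}$, determined by $z$ and $z'$ respectively. Let $f_j$ be the density of $c_j(z)$ given $\mathcal A$, and let $g_j$ be the density of $\beta_j+c_j(z')$ given $\mathcal B$. Densities and the averages $\mathbb E_a$ below refer to the uniform measure on $\mathbb F_q^{r-b}$. Then
$$\mathbb E[\Psi\mid\mathcal A\cap\mathcal B]=\sum_j\mathbb E_a\big[(f_j(a)-1)(g_j(a)-1)\big]. \tag{8}$$

Put $\psi(x)=x\min(x,1)$ for $x\ge-1$. We use the inequality
$$xy\ge-\psi(x)-\psi(y)\qquad(x,y\ge-1). \tag{9}$$
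It is clear unless the signs differ, say $x>0>y$. In that case $|xy|\le(x^2+y^2)/2$ if $x\le1$, and $|xy|\le x$ if $x>1$.

Let $D=\sum_j\mathbb E_a\psi(f_j(a)-1)$. Define
$$\varphi_j=\min(f_j-1,1),\qquad X=\sum_j\big(\varphi_j(c_j(z))-\mathbb E_a\varphi_j(a)\big).$$
Then $\mathbb E[X\mid\mathcal A]=D$. The summands of $X$ are centered, bounded by $2$, and $T$-wise independent. Their variances sum to at most $\sum_j\mathbb E_a\varphi_j(a)^2\le D$.

For the even integer $\ell=T-1$, the $\ell$-th moment of $X$ is the same as for fully independent summands. The moment form of Bernstein's inequality [2, Chapter 2] therefore gives $\|X\|_\ell\le C(\sqrt{\ell D}+\ell)$. By Hölder's inequality,
$$D\le e^{T/\ell}\|X\|_\ell\le C(\sqrt{TD}+T),$$
so $D\le CT$. The same argument applies to the $g_j$. By (8) and (9), the pair is $(T,CT)$-hard.

*The ratio.* We have $T=n^{1/(2b)}\ge n^{\epsilon/8}\ge9n^{\epsilon/9}$ for large $q$, so Theorem 3.1 applies. It gives a set $S=S_{z'}$ with
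$$\frac{\Phi(S)}{\alpha(G[S])}\ \ge\ \frac{N}{(CT\ln n)^2\,h}\ \ge\ q^{r-6b-2}\ \ge\ n^{1/2-7/(2b)}\ \ge\ n^{1/2-\epsilon}.\qquad\square$$

**Discussion:** On these graphs, ratio below $n^{1/2-\epsilon}$ requires an LP or second-order cone program of size $\exp(n^{\Omega(\epsilon)})$. Conversely, Proposition 2.1 with $p=\lceil9n^{2\epsilon}\rceil$ achieves ratio $n^{1/2-\epsilon}$ for every large graph, with an LP of size $\exp(O(n^{2\epsilon}\log n))$. The exponent $1/2$ is therefore optimal, and the dependence on $\epsilon$ in the exponent of the size is correct up to a constant factor.

## 6 Conclusion

We have shown that no small linear or convex quadratic program with a fixed feasible region can replace the $\vartheta$ function on all induced subgraphs of every graph. At polynomial size the loss against $\vartheta$ can be $n^{1/4-o(1)}$. The worst-case loss against the stability number is $n^{1/2-o(1)}$, and this exponent is optimal.

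The result for $\vartheta$ is less complete than the result for $\alpha$. We do not know whether its exponent can be raised from $1/4$ to $1/2$, or whether a polynomial loss persists beyond quasi-polynomial size on other graphs. The theorems also do not cover methods that recompute the kernel for each subgraph, or that restrict a kernel with negative entries to the subgraph.
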